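# The Exact Price of Conditional Coverage in High-Dimensional Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Correcting the bias of ridge regression yields conditionally valid prediction intervals when the corrected fit is consistent. We study Gaussian regression with dense coefficients and proportional dimension, where no fit is consistent. For every limiting spectrum of the unknown design covariance, we determine the least asymptotic width of a conditionally valid band and attain it by a debiased conformal ridge procedure. For continuous spectra the width has a closed form. It is infinite unless the number of observed covariate vectors, labeled or not, exceeds the dimension by a factor greater than one. Without unlabeled data, no method improves on least squares. For spectra with finitely many points, the width is finite at every aspect ratio. The same constant gives a Gauss–Markov theorem for all asymptotically unbiased predictors.

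*Key words and phrases:* Bias correction, Conditional coverage, Conformal prediction, Random matrices, Ridge regression, Unlabeled data

## 1. Introduction

A useful prediction interval is short and reliable for the case at hand. Conformal prediction guarantees coverage only on average over cases (Vovk et al., 2005). Wu et al. (in press) correct the bias of threshold ridge regression before calibration, building on Zhang and Politis (2022). They show that the resulting interval, DeCThRR, has asymptotic conditional coverage under conditions that make the fit consistent. Dense coefficients, which appear in their simulations, rule out consistency when the dimension $p$ is comparable to the sample size $n$. We ask whether any bias correction can then deliver conditional coverage, and at what width.

Earlier work concerns either predictions or parameters. For predictions, distribution-free conditional coverage is impossible (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). The Gaussian linear model with $p<n$ is the standard example where assumptions restore it (Tibshirani et al., 2026). In proportional dimension, Gibbs and Candès (2025) characterize coverage given the training sample rather than the test point.

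For parameters, debiasing is well understood when the covariance is known (Javanmard and Montanari, 2014; Bellec and Zhang, 2023), and after averaging over a rotationally invariant design (Li and Sur, 2023). Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the effect of an unknown covariance on estimating signal strength. The closest work is Lu (2026), on the minimax rate for a linear functional with unknown covariance and $p>n$. We treat prediction sets and obtain exact constants for each spectrum, on both sides of $p=n$.

Suppose $N$ covariate vectors are observed in total, with $p/n\to\gamma$ and $p/N\to\delta$. Let $\sigma^2$ be the noise variance and $W$ the limiting prediction error of optimally tuned ridge regression. If the population spectrum has no isolated point, we prove that the least width is $2z_{\alpha/2}\sqrt{V_0}$, where

$$V_0=\frac{\sigma^2+(\gamma-\delta)W}{1-\delta}\quad\text{if }\delta<1,\qquad V_0=\infty\quad\text{if }\delta\ge1. \tag{1.1}$$

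The lower bound holds even when all eigenvalues of the covariance are known and lie in an arbitrarily short fixed interval.

The proofs adapt several known tools. The kernel linking population and sample eigenvalues is that of Ledoit and Péché (2011). Controlling eigenvectors through two resolvents follows Cipolloni et al. (2021); Lin and Pan (2024) give finer overlap results for regular spectra. We also use the second moment method (Ingster and Suslina, 2003) and an argument from rank-one perturbation theory (Donoghue, 1965).

Section 2 sets up the problem. Section 3 gives the procedure and the theorems, Section 4 evaluates the formulas, and Section 5 concludes. The proofs follow in the Supplementary Materials.

## 2. Preliminaries

### 2.1 Conditional Coverage

We observe pairs $(X_i,Y_i)$ for $i\le n$, a test covariate $x=X_{n+1}$, and unlabeled covariates $X_{n+2},\dots,X_N$. The target is $Y=Y_{n+1}$.

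**A1** Given $(\beta,\Sigma)$, the $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and $Y_i=X_i^\top\beta+\epsilon_i$, with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$.

**A2** $\Sigma=ODO^\top$, where $D$ is deterministic and diagonal. Its entries lie in $[d_-,d_+]\subset(0,\infty)$ and their empirical distribution converges to $H$. The matrix $O$ is Haar orthogonal and, independently, $\beta\sim\mathcal N(0,r^2I/p)$ with $r>0$.

**A3** $p/n\to\gamma\in(0,\infty)$ and $p/N\to\delta$. Either $N=n+1$, so that $\delta=\gamma$, or $0<\delta<\gamma$.

A band $\widehat C\subset\mathbb R$ is any measurable, possibly randomized, function of the observations and of $(D,r,\sigma)$. Write $L(\widehat C)$ for its Lebesgue measure. Fix $\alpha\in(0,1)$ and let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Definition 1.** Let $\mathrm{CC}_n=\mathbb P(Y\in\widehat C\mid x,\beta,\Sigma)$. The band is *conditionally valid* if $\mathrm{CC}_n\ge1-\alpha-o_p(1)$.

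This probability averages over the training sample, as in Lei and Wasserman (2014). Requiring equality in the limit, as Wu et al. do, is stronger. So is conditioning on the training sample too, or requiring validity along every deterministic sequence with spectrum $D$ and $\|\beta\|\to r$. Our lower bounds therefore apply to these versions.

### 2.2 Ridge Regression

Let $\mathbf X$ be the $N\times p$ matrix of all covariates and $K=\mathbf X\mathbf X^\top/N$. In $\mathbb R^N$, let $e$ be the $(n+1)$-th basis vector and $P$ the projection onto the first $n+1$ coordinates. Put $y=(Y_1,\dots,Y_{n+1},0,\dots,0)^\top$ and

$$A=\sigma^2I+\frac{r^2}{p}\mathbf X\mathbf X^\top,\qquad Q=(PAP)^+ .$$

Given $\mathbf X$, we have $y\sim\mathcal N(0,PAP)$. The vector $\sigma^2Qy$ holds the residuals of ridge regression on the $n+1$ pairs with penalty $p\sigma^2/r^2$, the optimal penalty under A2 (Dobriban and Wager, 2018). The variance of $Y$ given the observations is $1/(e^\top Qe)$, and $W$ denotes its limit.

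### 2.3 Bias under an Unknown Covariance

We use the following facts from Silverstein and Bai (1995) and Silverstein and Choi (1995). The spectral distribution of $K$ converges to a compactly supported law $F$. With $m(z)=\int(\lambda-z)^{-1}dF$ and $w=-1/m$,

$$z=w+\delta\int\frac{sw}{w-s}\,dH(s),\qquad \operatorname{Im}z>0. \tag{2.1}$$

The function $m$ extends continuously to $\mathbb R\setminus\{0\}$. There $F$ has density $\operatorname{Im}m/\pi$, and $F(\{0\})=(1-\delta)_+$.

For $t\ge0$, the function $m_t=1/(t-w)=m/(1+tm)$ preserves the upper half-plane and behaves like $-1/z$ at infinity. It is thus the Stieltjes transform of a probability measure $F_t$. By (2.1), $\lambda F(d\lambda)=\delta\int tF_t(d\lambda)\,dH(t)$. For continuous $g$ on $[d_-,d_+]$ we can therefore define $\varphi_g$ by

$$\varphi_g(\lambda)F(d\lambda)=\delta\int t\,g(t)F_t(d\lambda)\,dH(t),\qquad|\varphi_g(\lambda)|\le\lambda\|g\|_\infty. \tag{2.2}$$

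We show below that moving $\beta$ by $g(\Sigma)x/N$ looks, when $O$ is unknown, like moving the responses by $\varphi_g(K)e$. If $\varphi_g$ is close to $1$, only the unseen response appears to move.

To measure this closeness, let $\omega\ge0$ solve $\int c/(c+\omega)\,dF=\delta/\gamma$, where $c(\lambda)=\sigma^2+r^2\lambda/\delta$. Set

$$\langle\chi,\psi\rangle_*=\int\frac{\chi\psi}{c+\omega}\,dF+\frac{\gamma\omega}{\delta}\int\frac{\chi}{c+\omega}\,dF\int\frac{\psi}{c+\omega}\,dF .$$

The norm $\|\cdot\|_*$ is equivalent to that of $L^2(F)$. Lemma 1 gives $W=\|1\|_*^{-2}$, and hence $\delta\omega=(\gamma-\delta)W$. The central quantity of the paper is

$$V=\Big(\inf_g\|1-\varphi_g\|_*^2\Big)^{-1}\in[W,\infty]. \tag{2.3}$$

## 3. Optimally Debiased Conformal Ridge Regression

### 3.1 The Procedure

We pass the ridge residuals through a spectral filter $\chi$ and then apply full conformal prediction.

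> **Algorithm 1**
>
> **Input:** the observations, the level $\alpha$, and a filter $\chi$.
>
> 1. For a candidate response $u$, form $y(u)$ by replacing $Y$ with $u$ in $y$.
> 2. Compute $R(u)=\chi(K)Q\,y(u)$.
> 3. Keep $u$ if $|R_{n+1}(u)|$ is at most the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $|R_1(u)|,\dots,|R_{n+1}(u)|$.
>
> **Return:** the set $\widehat C_\chi$ of retained values.

Since $R(u)$ is affine in $u$, the set is found by sorting $O(n)$ crossing points, as for conformalized ridge regression (Burnaev and Vovk, 2014). For $\delta<1$, the default filter is

$$\chi_0=1-\kappa\mathbf 1_{(0,\infty)},\qquad\kappa=\frac{\sigma^2+\omega}{\sigma^2+\delta\omega}. \tag{3.1}$$

It regresses the zero-padded ridge residuals on all $N$ covariate vectors and subtracts $\kappa$ times the fitted values. Without unlabeled data, $\kappa=1$ and the scores are proportional to least squares residuals.

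### 3.2 Theoretical Properties

Assumptions A1–A3 are in force except in Theorem 1(i).

**Theorem 1.**

*(i) If the $n+1$ pairs are exchangeable given the unlabeled covariates, then $\mathbb P(Y\in\widehat C_\chi)\ge1-\alpha$ for every $\chi$.*

*(ii) If $\delta<1$, the band $\widehat C_{\chi_0}$ satisfies $\mathrm{CC}_n\to1-\alpha$ and $L(\widehat C_{\chi_0})\to2z_{\alpha/2}\sqrt{V_0}$ in probability.*

*(iii) If $V<\infty$, there are deterministic filters $\chi_n$ for which $\mathrm{CC}_n\to1-\alpha$ and $L(\widehat C_{\chi_n})\to2z_{\alpha/2}\sqrt V$ in probability.*

The next result shows that no method, conformal or otherwise, achieves a smaller width.

**Theorem 2.** *Let $\widehat C$ be conditionally valid and let $\ell\in(0,\infty)$.*

*(i) If $\mathbb P(L(\widehat C)\le\ell)\to1$, then $\ell\ge2z_{\alpha/2}\sqrt V$.*

*(ii) In all cases, $\liminf\mathbb P(L(\widehat C)>\ell)\ge1-\alpha-2(\ell^2/V)^{1/4}$.*

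*(iii) Every point predictor $\widehat Y$ whose bias $\mathbb E(Y-\widehat Y\mid x,\beta,\Sigma)$ tends to zero in $L^2$ satisfies $\liminf\mathbb E(Y-\widehat Y)^2\ge V$.*

Thus conditional coverage and unbiased prediction are governed by the same constant. Random widths can reduce mean length (Hoff, 2023). By part (ii), the mean length is still at least $(1-\alpha)^3\sqrt V/32$ in the limit. It remains to evaluate $V$.

**Theorem 3.**

*(i) If the support of $H$ has no isolated point, then $V=V_0$.*

*(ii) If the support of $H$ is finite, then $V<\infty$ for all $\gamma$ and $\delta$.*

*(iii) Suppose $\delta>1$ and $d_+/d_-<1+\sqrt\delta$. If the support contains $k$ distinct points, then $V\ge c_0\sigma^2\vartheta^{-2k}$. The constants $c_0>0$ and $\vartheta\in(0,1)$ depend only on $\delta$ and $d_+/d_-$. In this range, $V$ is finite if and only if the support is finite.*

**Corollary 1.** *Suppose the support of $H$ has no isolated point.*

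- *If $\delta<1$, Algorithm 1 with filter (3.1) attains the least asymptotic width. Without unlabeled data, this is the least squares width $2z_{\alpha/2}\sigma/\sqrt{1-\gamma}$.*
- *If $\delta\ge1$, every conditionally valid band satisfies $\liminf\mathbb P(L(\widehat C)>\ell)\ge1-\alpha$ for all $\ell$.*

The last conclusion extends to all $N\le p$, including $p\gg n$, because a band may ignore data. The lower bounds also hold for coefficients $\beta_0+\beta$ with any deterministic $\beta_0$: add $X_i^\top\beta_0$ to the responses and translate the band. So under this spectral condition with $N\le p$, adding a dense component of any fixed size $r>0$ to a sparse signal prevents DeCThRR, however tuned, from combining bounded width with conditional coverage.

## 4. Numerical Illustration

If $\Sigma=I$, equation (2.1) gives $(W-\sigma^2)^{-1}=r^{-2}+(\gamma W)^{-1}$. Each $\varphi_g$ is then a multiple of $\lambda$, and minimizing the quadratic in (2.3) with $N=n+1$ gives $V=\sigma^2+\gamma W$.

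Table 1 compares this case with a spectrum uniform on $[1-\varepsilon,1+\varepsilon]$, in the limit $n\to\infty$ followed by $\varepsilon\downarrow0$. The entries are evaluations of the formulas, not simulations.

**Table 1.** Width relative to the oracle interval, for $r=\sigma=1$. The last three columns use the continuous spectrum.

| $\gamma$ | Ridge, marginal coverage | $\Sigma=I$ | $N=n+1$ | $N=2p$ | $N=10p$ |
|---|---|---|---|---|---|
| 0.9 | 1.26 | 1.56 | 3.16 | 1.81 | 1.59 |
| 2 | 1.33 | 2.14 | $\infty$ | 2.71 | 2.21 |

The optimal width is discontinuous at the isotropic design, and unlabeled covariates close the gap.

## 5. Conclusion

With dense coefficients and a continuous spectrum, bias correction gives bounded, conditionally valid intervals exactly when $\delta<1$. In that case, one correction of ridge regression through the pooled sample covariance is optimal.

The results are asymptotic with $H$ fixed, so for a narrow spectrum the obstruction may appear only at large $n$. The attaining filters use population quantities, and we have not analyzed their estimation. Non-Gaussian designs and covariances with known structure, such as bandedness, are outside A1–A2.

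## Supplementary Materials

### S1. Three Lemmas

A *test function* is bounded and continuous. We repeatedly use three standard facts.

- We have $\|Q\|\le\sigma^{-2}$.
- The norm $\|K\|$ has bounded moments and lies below a fixed constant with probability tending to one.
- Normalized quadratic forms of bounded matrices in an independent Gaussian or spherical vector concentrate at their means.

**Lemma 1.** *For test functions $\chi,\psi$, we have $e^\top\chi(K)Q\psi(K)e\to\langle\chi,\psi\rangle_*$ in probability.*

*Proof.* The law of $K$ is rotation invariant. We may therefore condition on $K$, take $e$ uniform on the sphere, and let $P$ project onto the span of $e$ and the columns of an independent $N\times n$ standard Gaussian matrix $Z$. If $N=n+1$, then $Q=A^{-1}$ and $\omega=0$, and the claim follows.

Otherwise put $Q_0=Z(Z^\top AZ)^{-1}Z^\top$. Orthogonalizing $e$ against $Z$ in the inner product defined by $A$ gives

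$$Q=Q_0+\frac{(I-Q_0A)ee^\top(I-AQ_0)}{e^\top(A-AQ_0A)e}.$$

We use the following result of LeJeune et al. (2024), the zero-penalty limit of that of Rubio and Mestre (2011). Suppose $\lim n/N\in(0,1)$, $A$ is positive definite, and the deterministic matrices $A,A^{-1},\Theta$ have bounded norms. Then

$$N^{-1}\operatorname{tr}\Theta\{Q_0-(A+\omega_nI)^{-1}\}\to0$$

in probability, where $\operatorname{tr}A(A+\omega_nI)^{-1}=n$.

Here $\omega_n\to\omega$. Hence $Q_0$ contributes $\int\chi\psi/(c+\omega)\,dF$. The two numerator factors tend to $\omega\int\chi/(c+\omega)\,dF$ and $\omega\int\psi/(c+\omega)\,dF$. The denominator tends to $\omega\delta/\gamma$. ∎

For continuous $g$, define

$$M=\mathbf Xg(\Sigma)\mathbf X^\top/N,\qquad\mu=\mathbb E(Me\mid\mathbf X),\qquad\Gamma=\operatorname{Cov}(Me\mid\mathbf X).$$

Note that $\|M\|\le\|g\|_\infty\|K\|$ and that $M$ vanishes on $\ker K$.

**Lemma 2.** *We have $\|\Gamma\|\to0$ in probability. For each test function $\chi$,*

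$$(\chi(K)e-\mu)^\top Q(\chi(K)e-\mu)\to\|\chi-\varphi_g\|_*^2\quad\text{in }L^1 .$$

*Proof.* The positive eigenvalues $\lambda_i$ of $K$ are almost surely simple. Let $u_i$ be their unit eigenvectors, $M_{il}=u_i^\top Mu_l$, and $M^\circ=\sum_iM_{ii}u_iu_i^\top$.

*Step 1: resolvents.* Put $q(\zeta)=\delta\int s^2|\zeta-s|^{-2}dH(s)$. The imaginary part of (2.1) reads $\operatorname{Im}z=\{1-q(w)\}\operatorname{Im}w$, so

$$q(w(z))<1. \tag{S.1}$$

Write $K=\sum_jd_jv_jv_j^\top$ and $M=\sum_jd_jg(d_j)v_jv_j^\top$ with i.i.d. $v_j\sim\mathcal N(0,I/N)$. Fix $z$ with $\eta=\operatorname{Im}z>0$ and let $G=(K-z)^{-1}$. Subscripts on $G$ indicate deleted summands of $K$. The Sherman–Morrison formula gives, for $j\ne k$,

$$v_j^\top Gv_j=\frac{v_j^\top G_jv_j}{1+d_jv_j^\top G_jv_j},\qquad v_j^\top Gv_k=\frac{v_j^\top G_{jk}v_k}{(1+d_jv_j^\top G_jv_j)(1+d_kv_k^\top G_{jk}v_k)}.$$

Each denominator factor has modulus at least $\eta/|z|$. The quadratic forms in these factors tend to $m$ in $L^2$. Also $N\,\mathbb E|v_j^\top G_{jk}v_k|^2\to\operatorname{Im}m/\eta$, and $N^2\,\mathbb E|v_j^\top G_{jk}v_k|^4$ is bounded. All of this is uniform in $j,k$.

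The first identity gives $N^{-1}\mathbb E\operatorname{tr}MG\to\delta\int tg\,m_t\,dH$. Linear combinations of resolvents are dense in $C_0(\mathbb R)$, so for test functions $\psi$,

$$N^{-1}\mathbb E\operatorname{tr}M\psi(K)\to\int\psi\varphi_g\,dF. \tag{S.2}$$

Next, $\operatorname{tr}GMG^*M=\sum_{j,k}d_jg(d_j)d_kg(d_k)|v_j^\top Gv_k|^2$. Therefore

$$N^{-1}\mathbb E\operatorname{tr}GMG^*M\to\delta\int t^2g^2|m_t|^2dH+\frac{\operatorname{Im}m}{\eta}\Big(\delta\int\frac{tg\,dH}{|1+tm|^2}\Big)^2. \tag{S.3}$$

The first term is at most $\|g\|_\infty^2q(w)$. Since $\operatorname{Im}m_t=\operatorname{Im}m/|1+tm|^2$, the second equals

$$\frac{\big(\int\varphi_g|\lambda-z|^{-2}dF\big)^2}{\int|\lambda-z|^{-2}dF}\le\int\frac{\varphi_g^2}{|\lambda-z|^2}\,dF .$$

Multiply (S.3) by $\eta/\pi$ and integrate over $\operatorname{Re}z\in\mathbb R$. Dominated convergence applies because $\|G\|\le C_\eta(1+\|K\|)/(1+|z|)$. By residues, the integrated trace is

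$$\sum_{i,l}M_{il}^2\frac{4\eta^2}{(\lambda_i-\lambda_l)^2+4\eta^2}\ge\|M^\circ\|_F^2 .$$

The term $q(w)$ contributes $O(\eta)$, since it is below $1$ and is $O(|z|^{-2})$ at infinity. Letting $\eta\downarrow0$ yields $\limsup N^{-1}\mathbb E\|M^\circ\|_F^2\le\int\varphi_g^2dF$. By (S.2) and exchangeability of the rows,

$$\limsup\mathbb E\|(M^\circ-\psi(K))e\|^2=\limsup N^{-1}\mathbb E\|M^\circ-\psi(K)\|_F^2\le\int(\varphi_g-\psi)^2dF. \tag{S.4}$$

*Step 2: symmetry.* The law of $\Sigma$ given $\mathbf X$ has density proportional to $\exp\{-\operatorname{tr}(\Sigma^{-1}\mathbf X^\top\mathbf X)/2\}$ relative to its prior. It is thus invariant under conjugation by the reflection that reverses one right singular vector of $\mathbf X$. Such a reflection changes the signs of the off-diagonal entries in one row and column of $(M_{il})$.

Given $\mathbf X$, the entries $M_{il}$ with $i<l$ are therefore centered and uncorrelated. In particular $\mu=\mathbb E(M^\circ e\mid\mathbf X)$, so (S.4) also bounds $\limsup\mathbb E\|\mu-\psi(K)e\|^2$. Apply Lemma 1 to $\chi-\psi$ and let $\psi\to\varphi_g$ in $L^2(F)$. This proves the second claim.

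For a unit vector $b$, uncorrelatedness gives

$$\mathbb E[\{b^\top(M-M^\circ)e\}^2\mid\mathbf X]\le2\sum_{i\ne l}\mathbb E(M_{il}^2\mid\mathbf X)(u_i^\top b)^2(u_l^\top e)^2\le2\|g\|_\infty^2\|K\|^2\max_l(u_l^\top e)^2 .$$

Hence

$$\|\Gamma\|\le2\,\mathbb E\big[\|(M^\circ-\psi(K))e\|^2\mid\mathbf X\big]+4\|g\|_\infty^2\|K\|^2\max_l(u_l^\top e)^2 .$$

Each $u_l$ is uniform on the sphere up to sign, so the maximum is $O_p(\log N/N)$. Now use (S.4) and let $\psi\to\varphi_g$. ∎

Define

$$\xi_g=\frac{p}{Nr^2}\,x^\top g(\Sigma)\beta,\qquad v(g)=\frac{\delta^2}{r^2}\int tg^2dH .$$

Given $(\mathbf X,\Sigma)$, the pair $(y,\xi_g)$ is centered Gaussian with $\operatorname{Cov}(y,\xi_g)=PMe$. The variance of $\xi_g$ is $\tau_n=p\|g(\Sigma)x\|^2/(Nr)^2$, which tends to $v(g)$ in $L^1$. Since $y$ and $\Sigma$ are independent given $\mathbf X$,

$$\mathbb E(\xi_g\mid\mathbf X,y)=\mu^\top Qy. \tag{S.5}$$

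Taking second moments and using Lemma 2 gives $\|\varphi_g\|_*^2\le v(g)$.

A *replica*, marked by a prime, keeps $(x,\beta,\Sigma)$ and redraws all other covariates and all errors, including the test error.

**Lemma 3.** *Let $R=e^\top\chi(K)Qy$ for a test function $\chi$. Then $(R,R')$ converges in law to a centered Gaussian pair with variances $\|\chi\|_*^2$ and covariance*

$$B(\chi)=\sup_{g:\,v(g)>0}\langle\chi,\varphi_g\rangle_*^2/v(g).$$

*Proof.* Given both designs, the pair is centered Gaussian, and Lemma 1 gives the variances. Its covariance is $r^2a^\top a'/p$, where $a=\mathbf X^\top Q\chi(K)e$.

First replace $\chi$ by a polynomial and $Q$ by $P$ times a polynomial in $PKP$. Call the resulting statistic $\widetilde R$. Let $S_1$ and $S_2$ be the sums of $X_iX_i^\top/N$ over the training and unlabeled rows. Then $a$ is a polynomial in $S_1$, $S_2$ and $xx^\top/N$, applied to $x$.

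Write $S_i=\Sigma^{1/2}\Xi_i\Sigma^{1/2}$ with white Wishart matrices $\Xi_i$. The families $\{\Sigma^{1/2}\}$, $\{\Xi_1,\Xi_2\}$ and $\{\Xi_1',\Xi_2'\}$ are asymptotically free (Hiai and Petz, 2000; Collins and Śniady, 2006). That is, normalized traces of polynomials converge in probability to those in three free algebras $\mathcal A,\mathcal B,\mathcal B'$.

On expanding $a$, the scalar factors $x^\top(\cdots)x/N$ therefore converge to constants. So $\|a-\mathsf Px\|=o_p(\sqrt p)$ for a fixed noncommutative polynomial $\mathsf P$ in $S_1,S_2$. It follows that

$$p^{-1}a^\top a'=p^{-1}\operatorname{tr}\mathsf P^\top\mathsf P'\Sigma+o_p(1),\qquad p^{-1}a^\top g(\Sigma)x=p^{-1}\operatorname{tr}\mathsf P^\top g(\Sigma)\Sigma+o_p(1).$$

Let $\mathcal U$ be the span of the alternating products of centered elements of $\mathcal A$ and $\mathcal B$ that contain a factor from $\mathcal B$. Define $\mathcal U'$ likewise. Both are stable under multiplication by $\mathcal A$, and freeness makes $\mathcal A,\mathcal U,\mathcal U'$ mutually orthogonal.

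The limit of $\mathsf P$ is an element of $\mathcal U$ plus an element of $\mathcal A$, which is a continuous function $g_0$ of the population eigenvalue. The limit of $\mathsf P'$ has the same $g_0$. The two traces thus tend to $\int tg_0^2\,dH$ and $\int tg_0g\,dH$. By Cauchy–Schwarz, with equality at $g=g_0$, the covariance tends to

$$r^2\int tg_0^2\,dH=\sup_g\,\big(\lim\mathbb E\widetilde R\xi_g\big)^2/v(g).$$

For the original $R$, equation (S.5), Lemma 2 and polarization give $\mathbb ER\xi_g\to\langle\chi,\varphi_g\rangle_*$. Given $\varepsilon>0$, choose the polynomials so that $\limsup\mathbb E(R-\widetilde R)^2\le\varepsilon^2$. This changes the conditional covariance by $O(\varepsilon)$ in $L^1$, and $\lim\mathbb ER\xi_g$ by at most $\varepsilon\sqrt{v(g)}$. Let $\varepsilon\downarrow0$. ∎

### S2. Proof of Theorem 1

Permuting the $n+1$ pairs permutes the scores at $u=Y$. Part (i) is then the usual rank argument.

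Fix a test function $\chi$ with $\langle\chi,1\rangle_*>0$. The vector $(R_i(Y))_{i\le n+1}$ is spherically symmetric. Given $\mathbf X$, it is Gaussian with bounded covariance. By Lemma 1 and exchangeability, its mean square tends to $\|\chi\|_*^2$. Its absolute order statistics of rank $(1-\alpha)n+O(\sqrt n)$ therefore tend to $z_{\alpha/2}\|\chi\|_*$.

Now $R(u)=R(Y)+(u-Y)\chi(K)Qe$. The vector $\chi(K)Qe$ has bounded norm, so only $O(\sqrt n)$ of its entries exceed $n^{-1/4}$ in size. Uniformly in $u$, the cutoff in Algorithm 1 is thus

$$z_{\alpha/2}\|\chi\|_*+o_p(1)+O(n^{-1/4})|u-Y| .$$

The slope of $R_{n+1}(u)$ tends to $\langle\chi,1\rangle_*$, and $R_{n+1}(Y)=O_p(1)$. Hence $\widehat C_\chi$ lies between two intervals with the same limiting length, and

$$L(\widehat C_\chi)\to2z_{\alpha/2}\|\chi\|_*/\langle\chi,1\rangle_* . \tag{S.6}$$

The quantity $\mathbb E\,\mathrm{CC}_n^2$ is the probability that both replicas cover. By Lemma 3, $\mathbb E\,\mathrm{CC}_n\to1-\alpha$ and

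$$\operatorname{Var}(\mathrm{CC}_n)\to\mathbb P(|Z_1|\le z_{\alpha/2},\,|Z_2|\le z_{\alpha/2})-(1-\alpha)^2, \tag{S.7}$$

where $Z_1,Z_2$ are standard normal with correlation $B(\chi)/\|\chi\|_*^2$.

*Part (ii).* Put $A_0=(1-\delta)/(\sigma^2+\omega)$. Then $\kappa\omega A_0=\kappa-1$ and $\omega\int(c+\omega)^{-1}dF=1-\delta/\gamma$. These identities give $(\gamma\omega/\delta)\int\chi_0/(c+\omega)\,dF=\kappa-1$. Since $\chi_0+\kappa-1=\kappa\mathbf 1_{\{0\}}$,

$$\langle\chi_0,\psi\rangle_*=\kappa A_0\psi(0)=\psi(0)/V_0\quad\text{for all }\psi\in L^2(F). \tag{S.8}$$

Thus $B(\chi_0)=0$ and $\|\chi_0\|_*^2=\langle\chi_0,1\rangle_*=1/V_0$. The positive eigenvalues of $K$ exceed $d_-(1-\sqrt\delta)^2/2$ with probability tending to one, so $\chi_0$ may be replaced by a test function. Apply (S.6) and (S.7).

*Part (iii).* Let $\mathcal R$ be the closure of $\{\varphi_g\}$ in $L^2(F)$. Let $\chi^*$ be the component of $1$ orthogonal to $\mathcal R$ under $\langle\cdot,\cdot\rangle_*$. Then $\|\chi^*\|_*^2=\langle\chi^*,1\rangle_*=1/V$.

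Take test functions $\chi^{(k)}\to\chi^*$. Since $\|\varphi_g\|_*^2\le v(g)$, we have $B(\chi^{(k)})\le\|\chi^{(k)}-\chi^*\|_*^2\to0$. The limits in (S.6) and (S.7) therefore tend to $2z_{\alpha/2}\sqrt V$ and $0$. Let $k$ grow slowly enough with $n$. ∎

### S3. Proof of Theorem 2

Fix $g$. Put $J=\|1-\varphi_g\|_*^2$ and $J_n=(e-\mu)^\top Q(e-\mu)$. By Lemma 2, $J_n\to J$ in $L^1$.

*Step 1: coverage survives a perturbation.* For $\theta\in\mathbb R$, define

$$d\mathbb P_\theta/d\mathbb P=\exp(\theta\xi_g-\theta^2\tau_n/2).$$

This leaves the law of $(\mathbf X,\Sigma)$ unchanged and shifts $\beta$ by $\theta g(\Sigma)x/N$. By Cauchy–Schwarz, every event $E$ satisfies

$$\mathbb P_\theta(E)\le\mathbb P(\tau_n>v(g)+1)+e^{\theta^2(v(g)+1)/2}\,\mathbb P(E)^{1/2}.$$

So $\mathbb P_\theta$ is contiguous to $\mathbb P$. The density depends only on $(x,\beta,\Sigma)$, and therefore

$$\mathbb P_\theta(Y\in\widehat C)=\mathbb E_\theta\,\mathrm{CC}_n\ge1-\alpha-o(1).$$

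*Step 2: reduction to a Gaussian shift.* Under $\mathbb P_\theta$ and given $\mathbf X$, the vector $y$ is a mixture of $\mathcal N(\theta PMe,PAP)$ over $\Sigma$. Let $\mathbb Q_\theta$ keep the law of $\mathbf X$ and give $y$ the conditional law $\mathcal N(\theta P\mu,PAP)$. The conditional chi-square divergence of the first law from the second is

$$\mathbb E[\exp(\theta^2\Delta_1^\top Q\Delta_2)\mid\mathbf X]-1,$$

where $\Delta_1,\Delta_2$ are conditionally independent copies of $Me-\mu$.

When $\|K\|$ is bounded, so is $\Delta_1^\top Q\Delta_2$. This variable has conditional mean zero and variance at most $\sigma^{-4}\|\Gamma\|\operatorname{tr}\Gamma=o_p(1)$. The two laws of $(\mathbf X,y)$ therefore merge in total variation.

*Step 3: the width.* Average $\mathbb P_\theta$ and $\mathbb Q_\theta$ over $\theta\sim\mathcal N(0,T^2)$ to obtain $\bar{\mathbb P}$ and $\bar{\mathbb Q}$. The conclusions of Steps 1 and 2 persist by dominated convergence.

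Under $\bar{\mathbb Q}$ and given $\mathbf X$, the vector $y$ is Gaussian with covariance $P(A+T^2\mu\mu^\top)P$. The precision of $Y$ given the observations is

$$\min_b\{(e-b\mu)^\top Q(e-b\mu)+b^2/T^2\}\le J_n+T^{-2}.$$

Among sets of measure at most $\ell$, the centered interval has the largest Gaussian probability. Hence

$$1-\alpha\le\bar{\mathbb Q}(L(\widehat C)>\ell)+2\Phi\Big(\frac\ell2\sqrt{J+T^{-2}}\Big)-1+o(1). \tag{S.9}$$

In part (i), the first term on the right vanishes by contiguity and Step 2. Letting $T\to\infty$ and $J\downarrow1/V$ gives the claim.

For part (ii), the band is unchanged if $y$ is replaced by $y-\theta e$. Under $\mathbb Q_\theta$, that vector has conditional mean $-\theta P(e-\mu)$. Its conditional law is thus within $|\theta|\sqrt{J_n}/2$ of $\mathcal N(0,PAP)$ in total variation. Using $2\Phi(s)-1\le s$ in (S.9) gives

$$\liminf\mathbb P(L(\widehat C)>\ell)\ge1-\alpha-\frac{T\sqrt J}2-\frac{\ell\sqrt J}2-\frac\ell{2T}.$$

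Let $J\downarrow1/V$. If $V=\infty$, let $T\to\infty$. Otherwise take $T=\ell^{1/2}V^{1/4}$, noting that the claim is trivial for $\ell>\sqrt V$.

*Step 4: part (iii).* Let $R=Y-\widehat Y$, which we may assume square integrable. Given $\mathbf X$, the centered variable $e^\top Qy$ is independent of $Y_1,\dots,Y_n$ and has covariance $1$ with $Y$. By (S.5),

$$1=\mathbb E[R\,e^\top Qy]=\mathbb E[R\,(e-\mu)^\top Qy]+\mathbb E[R\,\xi_g].$$

The first term is at most $(\mathbb ER^2\,\mathbb EJ_n)^{1/2}$. The second tends to zero, because $\xi_g$ is an $L^2$-bounded function of $(x,\beta,\Sigma)$. Let $J\downarrow1/V$. ∎

### S4. Proof of Theorem 3

We use the following fact. For a finite positive measure $\nu$ on $\mathbb R$,

$$\int(s-t)^{-2}d\nu(s)=\infty\quad\text{for }\nu\text{-almost every }t. \tag{S.10}$$

Indeed, finiteness at $t$ forces $\nu([t-\varepsilon,t+\varepsilon])=O(\varepsilon^2)$. But the derivative of Lebesgue measure with respect to $\nu$ is finite $\nu$-almost everywhere.

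*Step 1: analytic continuation.* Let $\Omega=\{\zeta\in\mathbb C:q(\zeta)>1\}$. This set is bounded, symmetric about the real axis, and open by Fatou's lemma. By (S.10), $H(\Omega)=1$. By (S.1), $w$ and its boundary values avoid $\Omega$.

Let $E=\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$. For $t\ge0$ in $\Omega$, both $m_t=1/(t-w)$ and $w/(t-w)$ are bounded. So $F_t$ is absolutely continuous. The identity $\operatorname{Im}m_t=|w|^2|t-w|^{-2}\operatorname{Im}m$ then gives

$$dF_t=\mathbf 1_E\,|w|^2|t-w|^{-2}dF .$$

Take $f$ orthogonal to $\mathcal R$ in the ordinary inner product of $L^2(F)$, and define

$$h(\zeta)=\int_E\frac{f(\lambda)\,|w(\lambda)|^2}{(\zeta-w(\lambda))(\zeta-\overline{w(\lambda)})}\,dF(\lambda),\qquad\zeta\in\Omega .$$

The kernel multiplying $f$ is bounded in modulus by

$$\{1+|\zeta|/\operatorname{dist}(\zeta,\Omega^c)\}^2. \tag{S.11}$$

Hence $h$ is holomorphic, and $h(t)=\int f\,dF_t$ for $t\ge0$ in $\Omega$. By (2.2), $\int tgh\,dH=0$ for all continuous $g$. So $h=0$ $H$-almost everywhere, and by continuity on all of $\Omega\cap\operatorname{supp}H$.

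Every component interval of $\Omega\cap\mathbb R$ meets $\operatorname{supp}H$. Otherwise $q$ would be convex on its closure and at most $1$ at both endpoints, contradicting $q>1$ inside. If the support has no isolated point, the identity theorem therefore gives

$$h=0\quad\text{on }\Omega\cap\mathbb R. \tag{S.12}$$

*Step 2: part (i) for $\delta\ge1$.* If $|\zeta-d_-|<\sqrt\delta\,d_-$, then $|\zeta-s|<\sqrt\delta\,s$ for all $s\ge d_-$. This disc thus lies in $\Omega$.

For $0<t<d_-$, the bound (S.11) is then at most $4$. Since $F(E)=1$, dominated convergence and (S.12) give $\int f\,dF=\lim_{t\downarrow0}h(t)=0$. This holds for every $f\perp\mathcal R$. Hence $1\in\mathcal R$ and $V=\infty$.

*Step 3: part (i) for $\delta<1$.* Put $U(\zeta)=1+\delta\int s(\zeta-s)^{-1}dH(s)$, so that $z=wU(w)$ and $U(0)=1-\delta$. The function $1/U$ preserves the upper half-plane and equals $1+O(1/\zeta)$ at infinity. Also $U$ is analytic and positive on the real line outside $[(1-\delta)d_-,d_+]$. There is therefore a finite positive measure $\nu$ on that interval with

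$$\frac1{U(\zeta)}=1+\int\frac{d\nu(t)}{t-\zeta}.$$

It follows that

$$m(z)+\frac{1-\delta}z=\frac{1-\delta}w\Big\{\frac1{U(w)}-\frac1{U(0)}\Big\}=(1-\delta)\int\frac{m_t(z)}t\,d\nu(t).$$

Thus the restriction of $F$ to $(0,\infty)$ equals $(1-\delta)\int t^{-1}F_t\,d\nu(t)$.

We claim that $\nu$ is carried by $\Omega$. For real $t\notin\Omega$ and $\zeta=t+i\eta$, we have $q(\zeta)\le q(t)\le1$. Cauchy–Schwarz gives $|U(\zeta)|\ge1-\sqrt\delta$. Taking imaginary parts of $1/U$,

$$\int\frac{d\nu(s)}{|s-\zeta|^2}=\frac{\delta\int s|\zeta-s|^{-2}dH(s)}{|U(\zeta)|^2}\le\frac1{d_-(1-\sqrt\delta)^2}.$$

Letting $\eta\downarrow0$ and applying (S.10) proves the claim.

By (S.12), $\int_{(0,\infty)}f\,dF=(1-\delta)\int t^{-1}h(t)\,d\nu(t)=0$. Hence $\mathbf 1_{(0,\infty)}\in\mathcal R$, and so $1-\chi_0\in\mathcal R$. By (S.8), $\chi_0$ is orthogonal to $\mathcal R$ under $\langle\cdot,\cdot\rangle_*$. Therefore $1/V=\|\chi_0\|_*^2=1/V_0$.

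*Step 4: part (ii).* If the support is $\{t_1,\dots,t_k\}$, the space $\{\varphi_g\}$ is finite dimensional and hence closed. An identity $\varphi_g=1$ would give $-1/w=\sum_ib_i/(t_i-w)$ for some constants $b_i$ and an open set of values $w$. This is impossible, since only the left side has a pole at $0$. So $V<\infty$.

*Step 5: part (iii).* Choose $\rho$ with $\max(d_-,d_+-d_-)<\rho<\sqrt\delta\,d_-$. The closed disc $|\zeta-d_-|\le\rho$ lies inside the disc of Step 2 and contains $0$ and $[d_-,d_+]$ in its interior.

Let $f\perp\mathcal R$ have unit $L^2(F)$ norm. By (S.11), $|h|\le C$ on this disc. Moreover $h$ has $k$ zeros in $[d_-,d_+]$. Divide $h$ by the corresponding Blaschke factors and apply the maximum principle. This gives

$$\Big|\int f\,dF\Big|=|h(0)|\le C\vartheta^k,$$

where $\vartheta<1$ is the largest pseudohyperbolic distance in the disc from $0$ to a point of $[d_-,d_+]$.

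The $L^2(F)$ distance from $1$ to $\mathcal R$ is thus at most $C\vartheta^k$. Lemma 1 and $\|Q\|\le\sigma^{-2}$ give $\|\chi\|_*^2\le\sigma^{-2}\int\chi^2dF$. Hence $V\ge\sigma^2C^{-2}\vartheta^{-2k}$. ∎

## References

Barber, R. F., E. J. Candès, A. Ramdas, and R. J. Tibshirani (2021). The limits of distribution-free conditional predictive inference. *Information and Inference 10*, 455–482.

Bellec, P. C. and C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. *The Annals of Statistics 51*, 391–436.

Burnaev, E. and V. Vovk (2014). Efficiency of conformalized ridge regression. *Conference on Learning Theory*, 605–622.

Cipolloni, G., L. Erdős, and D. Schröder (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Communications in Mathematical Physics 388*, 1005–1048.

Collins, B. and P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics 264*, 773–795.

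Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics 46*, 247–279.

Donoghue, W. F. (1965). On the perturbation of spectra. *Communications on Pure and Applied Mathematics 18*, 559–579.

Gibbs, I. and E. J. Candès (2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. *arXiv:2502.20579*.

Hiai, F. and D. Petz (2000). *The Semicircle Law, Free Random Variables and Entropy*. American Mathematical Society.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli 29*, 901–928.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Javanmard, A. and A. Montanari (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: Asymptotic theory. *IEEE Transactions on Information Theory 60*, 6522–6554.

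Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields 151*, 233–264.

Lei, J. and L. Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society Series B 76*, 71–96.

LeJeune, D., P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science 6*, 199–225.

Li, Y. and P. Sur (2023). Spectrum-aware debiasing: A modern inference framework with applications to principal components regression. *arXiv:2309.07810*.

Lin, Z. and G. Pan (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. *arXiv preprint*.

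Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. *arXiv:2610.06875*.

Rubio, F. and X. Mestre (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters 81*, 592–602.

Silverstein, J. W. and Z. D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis 54*, 175–192.

Silverstein, J. W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis 54*, 295–309.

Tibshirani, R. J., R. F. Barber, and A. Ramdas (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. *arXiv:2608.27310*.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli 24*, 3683–3710.

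Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*, 475–490.

Vovk, V., A. Gammerman, and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*, doi:10.5705/ss.202025.0383.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*, 1401–1422.
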